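\documentclass{ifacconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\begin{document}
\begin{frontmatter}
\title{Digital Control of Linear Negative Imaginary Systems with Arbitrary Latency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stability theory of zero-order hold sampled negative imaginary (NI) plants relies on a step advance, which leaves no time between measurement and actuation. We remove this requirement for linear plants. For any sampling period and any known latency, one explicit nonlinear controller gives energy and disturbance bounds that are uniform over all linear NI plants whose step response at the first sample obeys a known bound. The plant order is arbitrary, and undamped modes and free body motion are allowed. The controller uses the whole measurement history. It drives the state to zero whenever the sampled plant is finite-dimensional, stabilizable and detectable. Its bounds on the output increments are optimal up to a factor proportional to the number of inputs. No linear controller achieves such uniform bounds, and no controller with positive latency achieves their analogue for nonlinear NI plants. We also prove that if one causal controller stabilizes a family of strictly causal linear time-invariant plants with uniformly bounded $\ell_2$ gain, then so does a nonlinear controller with any prescribed latency.
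\end{abstract}
\end{frontmatter}

\section{INTRODUCTION}
A flexible structure with colocated force actuators and position sensors is negative imaginary (NI), whatever the number, frequencies and damping of its modes. NI systems theory \citep{LP08,PL10} uses this fact to stabilize such structures without a model. In continuous time, the theory also covers free body motion \citep{Mabrok14}.

A digital version of the theory was given by \citet{SPV23}. They showed that a zero-order hold (ZOH) sampled NI plant is dissipative with supply rate $u_k^T(y_{k+1}-y_k)$, for every sampling period. They then stabilized plants without free body motion by step advanced NI controllers. A recent development of this framework, with multivariable hybrid controllers and experiments, retains both restrictions \citep{SDPM26}.

The step advance means that $u_k$ depends on $y_k$. This is causal, but it allows no time for conversion, computation or communication. Unmodelled modes may have arbitrarily high frequencies, so no positive latency is negligible for all of them. Related obstacles are well known. Arbitrarily small delays can destabilize boundary damping of hyperbolic systems \citep{Datko88}, and a linear sampled spring is passive only when there is enough physical damping \citep{CS97}. It is therefore natural to ask whether the robustness of NI control can survive latency at all.

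Adaptive control gives partial answers. Switching controllers can stabilize any stabilizable and detectable linear plant \citep{Mart85,MD89}, but their transients are not bounded uniformly over the plants. \citet{MS19} obtain uniform bounds in the presence of delay for minimum phase plants with a known bound on the order. \citet{CGHM21} obtain a finite $\ell_2$ gain for fully actuated plants, and this gain is exponential in the order. Prediction guarantees that do not depend on the order are available for classes of marginally stable systems \citep{MH26}, but they grow with the horizon and are not closed-loop stability results. We know of no earlier controller with latency whose bounds are uniform over NI plants of all orders.

This paper makes three contributions.

(i) We construct one controller for all linear NI plants with a known bound on the step response at the first sample, for any known latency. Without disturbances, the energy of the plant and a virtual spring never exceeds twice its initial value, and the output increments are square summable. The bound on the increments is linear in the latency. Up to a factor proportional to the number of inputs, it matches a lower bound that holds for a known free mass.

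(ii) We show that the controller must be nonlinear, and that the result does not extend to nonlinear plants. Every nonzero finite-dimensional linear time-invariant (LTI) controller destabilizes some mass-spring plant in the class, and no linear time-varying controller gives a uniform bound. On nonlinear NI plants, no controller with positive latency uniformly bounds both the control and the sum of squared increments, although a step advanced controller does.

(iii) We show that, for an arbitrary family of strictly causal LTI plants, the existence of a controller with uniformly bounded $\ell_2$ gain does not depend on the latency. The controller is allowed to be nonlinear, and the gain that we obtain in this generality is very large.

The estimator we use is not new. It is the interlaced projection algorithm of \citet{GRC80}, with estimates confined to a convex set as in \citet{MS19}, here run with infinitely many coefficients. The key new step is to show that the NI inequality forces the output increments to have a predictor with small coefficient norm, independently of the plant order.

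Section \ref{sec:setup} describes the plants and controllers. Section \ref{sec:limits} proves the impossibility results. Section \ref{sec:main} gives the controller and the main stability theorem. Section \ref{sec:general} treats general linear plants, and Section \ref{sec:conclusion} concludes the paper.

Notation: $|\cdot|$ is the norm of a Euclidean or $\ell_2$ vector, $\|\cdot\|$ is the induced norm, and $\|\cdot\|_F$ is the Frobenius norm. For a signal $w$, we write $\|w\|_N^2=\sum_{0\le k<N}|w_k|^2$. Signals are zero at negative times unless stated otherwise. Convolution is denoted by $(H*r)_k=\sum_{j\ge0}H_jr_{k-j}$.

\section{SAMPLED NI PLANTS AND LATENCY}\label{sec:setup}
Consider the plant
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,
\end{equation}
where $u_k,y_k\in\mathbb R^p$. The state lies in a real Hilbert space of finite or infinite dimension, and $A,B,C$ are bounded. For $k\ge0$, the output increment is
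\[
w_k=y_{k+1}-y_k .
\]

\begin{definition}\label{def:class}
Let $g>0$. The plant \eqref{eq:plant} belongs to $\mathcal N_p(g)$ if $\|CB\|\le g$ and there is a storage function $V(x)=\frac12x^TPx$, with $P=P^T\ge0$, such that
\begin{equation}\label{eq:NI}
V(x_{k+1})-V(x_k)\le u_k^Tw_k
\end{equation}
for all $x_k$ and $u_k$.
\end{definition}

Inequality \eqref{eq:NI} is the discrete-time NI property of \citet{SPV23}. We allow $P$ to be singular in order to include free body motion. As in their Lemma 1, integrating the continuous-time NI inequality $\dot V\le u^T\dot y$ over a hold interval gives \eqref{eq:NI}, for any sampling period $h>0$.

The matrix $CB$ is the step response at the first sample. Setting $x_k=0$ in \eqref{eq:NI} shows that
\begin{equation}\label{eq:CB}
u^TCBu\ge0\quad\text{for all }u.
\end{equation}

\begin{remark}
Consider the modal model $\ddot q_i+c_i\dot q_i+\omega_i^2q_i=\psi_i^Tu$, $y=\sum_i\psi_iq_i$, with $c_i,\omega_i\ge0$. Its ZOH sampling belongs to $\mathcal N_p(g)$ whenever
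\[
g\ge\sum_i|\psi_i|^2\min\{h^2/2,\ 2/\omega_i^2\}.
\]
Thus a lower bound on the rigid body inertia and an upper bound on the static compliance of the flexible modes determine a valid $g$.
\end{remark}

The loop is subject to an input disturbance $\delta$ and measurement noise $\eta$:
\begin{equation}\label{eq:loop}
u_k=v_k+\delta_k,\qquad \tilde y_k=y_k+\eta_k .
\end{equation}

\begin{definition}
A controller with latency $d\in\{0,1,\dots\}$ is a sequence of maps $v_k=K_k(\tilde y_0,\dots,\tilde y_{k-d})$, where $K_k$ is constant for $k<d$. It is linear if every $K_k$ is linear.
\end{definition}

Step advanced controllers have latency $0$. A physical delay of at most $dh$, possibly fractional or varying, is reduced to latency $d$ by buffering time-stamped data.

\section{WHEN THE STEP ADVANCE IS NECESSARY}\label{sec:limits}
In this section, $p=1$ and $\delta=\eta=0$. We first recall what the step advance achieves. Suppose that a linear or nonlinear plant satisfies \eqref{eq:NI} with $V\ge\frac S2y^2$, where $S>0$. Under $u_k=\frac S2y_k$, the function $V-\frac S4y^2\ge\frac S4y^2$ decreases by at least $\frac S4w_k^2$ at each step. Hence
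\begin{equation}\label{eq:static}
u_k^2\le SV(x_0),\qquad \|w\|_N^2\le 4V(x_0)/S
\end{equation}
for all $k$ and $N$. This is the simplest instance of the argument of \citet{SPV23}.

Now consider the mass-spring plant $M\ddot y+Sy=u$. Let $\theta=h\sqrt{S/M}\in(0,\pi)$ and $c=\cos\theta$. Its samples satisfy
\begin{equation}\label{eq:osc}
y_{k+1}-2cy_k+y_{k-1}=\beta(u_k+u_{k-1}),\quad k\ge1,
\end{equation}
where $\beta=CB=(1-c)/S$. We use two subfamilies of $\mathcal N_1(g)$, each indexed by $\theta$:
\begin{itemize}
\item[(a)] $S=(1-c)/g$, so that $\beta=g$;
\item[(b)] $S$ is a fixed number with $S\ge2/g$.
\end{itemize}
The bounds \eqref{eq:static} are uniform on family (b).

\begin{theorem}\label{thm:linear}
Consider family (a) with any latency $d\ge0$, or family (b) with any latency $d\ge1$.
\begin{enumerate}
\item Let $y(0)=1$ and $\dot y(0)=0$. For every linear controller and every $N$, some plant in the family has $\|w\|_N^2\ge N/2$.
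\item Every LTI controller with a nonzero real rational transfer function $K(z)$ gives a closed-loop pole in $|z|>1$ for some plant in the family.
\end{enumerate}
\end{theorem}
\begin{pf}
(1) We have $y_0=1$ and $y_1=c+\beta u_0$. We claim that, for $k\ge1$, $y_k$ is a polynomial in $c$ of degree $k$ with leading coefficient $2^{k-1}$. Suppose that $y_j$ has degree at most $j$ for all $j\le k$. In case (a), $\beta$ is constant and $u_k$ has degree at most $k$. In case (b), $\beta$ has degree one and $u_k$ has degree at most $k-1$, with $u_0=0$. In both cases the input terms contribute degree at most $k$ to $y_{k+1}$, so the claim follows from \eqref{eq:osc} by induction.

Consequently, $w_k$ equals $\cos((k+1)\theta)$ plus a combination of $\cos(j\theta)$ with $j\le k$. Orthogonality gives $\frac1\pi\int_0^\pi w_k^2\,d\theta\ge\frac12$. Summing over $k<N$ proves the first statement.

(2) We use a conformal mapping argument, in the spirit of \citet{Tan80}. Let $J(z)=z+z^{-1}$ and $Q(z)=(1+z^{-1})K(z)$. A point $z$ with $|z|>1$ is a closed-loop pole if $J(z)-2c=\beta Q(z)$. This equation is equivalent to $\psi(z)=2c$, where
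\[
\psi=J-gQ\ \text{ in (a)},\qquad
\psi=2+\frac{J-2}{1-Q/(2S)}\ \text{ in (b)}.
\]
Since $K$ is proper in (a) and strictly proper in (b), we have $\psi(z)=z+O(1)$ as $z\to\infty$.

Suppose that $\psi$ takes no value in $(-2,2)$ on $\Omega=\{|z|>1\}\cup\{\infty\}$. By the open mapping theorem, it takes no value in $[-2,2]$. The function $J$ maps $\Omega$ conformally onto the complement of $[-2,2]$ in the Riemann sphere. Hence $J^{-1}\circ\psi$ is a holomorphic self-map of $\Omega$ that fixes $\infty$ with derivative one. By the Schwarz lemma, $\psi=J$. This forces $Q=0$, a contradiction. \hfill$\blacksquare$
\end{pf}

\begin{remark}\label{rem:smooth}
The initial energy in Theorem \ref{thm:linear} is bounded on each family. Thus no linear controller achieves a uniform bound $\|w\|_N^2\le\Gamma\,(V(x_0)+|y_0|^2)$. The same holds if the maps $K_k$ vanish at the origin and are differentiable there, as is seen by scaling the initial state to zero.
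\end{remark}

For nonlinear plants, the obstruction applies to all controllers with positive latency. The plants in the next theorem satisfy \eqref{eq:static} with $S=1$ under the step advanced law $u_k=y_k/2$.

\begin{theorem}\label{thm:nonlinear}
Consider any controller with latency $d\ge1$, and any $\Gamma\ge1$. There is a smooth continuous-time plant with state $x=(y,\xi)\in\mathbb R\times\mathbb R^2$, satisfying $\dot V=u\dot y$ for $V=\frac12|x|^2$, and an initial state with $V(x_0)=1$, such that the sampled loop has $|u_N|>\Gamma$ or $\|w\|_N^2>\Gamma$ for some $N$.
\end{theorem}
\begin{pf}
We first construct the samples. Let $\varepsilon=1/(4\Gamma)$ and set $y_k=0$ for even $k$. For such $k$, both $u_k$ and $u_{k+1}$ are determined by $y_0,\dots,y_k$. We may therefore choose $y_{k+1}=\pm\varepsilon$ so that $(u_k-u_{k+1})y_{k+1}\ge0$. Let $N$ be the first index for which $|u_N|>\Gamma$ or $N\varepsilon^2>\Gamma$.

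Interpolate the samples by a smooth function $y(t)$ that satisfies $|y(t)|\le\varepsilon$ and is constant near each sampling instant. With $u(t)$ the held input, the function $U(t)=1+\int_0^tu\dot y\,d\tau$ is smooth. By the choice of signs, $U\ge1$ at the even sampling instants. Also, $U\ge1-\Gamma\varepsilon=\frac34$ on $[0,Nh]$.

Choose $\omega>0$ with $\omega Nh<2\pi$, and set
\[
\xi(t)=\sqrt{2U(t)-y(t)^2}\,(\cos\omega t,\ \sin\omega t).
\]
On $[0,Nh]$ this is a smooth embedded arc that avoids the origin. Hence there is a smooth compactly supported function $\alpha$ on $\mathbb R^2$ with $\alpha(\xi(t))=\dot y(t)/|\xi(t)|^2$. Consider the plant
\[
\dot y=\alpha(\xi)|\xi|^2,\qquad
\dot\xi=\omega(-\xi_2,\xi_1)+\alpha(\xi)(u-y)\xi .
\]
It satisfies $\dot V=u\dot y$. Its solutions exist for all time, because $(y-u)^2+|\xi|^2$ is constant on each hold interval. The curve $(y(t),\xi(t))$ solves these equations, since $\frac{d}{dt}\frac12|\xi|^2=(u-y)\dot y$ along it. It is therefore the closed-loop trajectory on $[0,Nh]$. Finally, $V(x_0)=U(0)=1$ and $\|w\|_N^2=N\varepsilon^2$. \hfill$\blacksquare$
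\end{pf}

\section{STABILITY WITHOUT THE STEP ADVANCE}\label{sec:main}
The remaining case is that of a linear plant with a nonlinear controller. Our controller is a delayed spring together with a damper that acts on a prediction of $w_k$.

We first describe the estimator. Fix an integer $n\ge1$ and a radius $\rho>0$. The data are targets $m_k\in\mathbb R^p$, regressors $\phi_k\in\ell_2$, and a nondecreasing sequence $s_k\ge|\phi_k|^2$. The estimates $\Theta_k$ have $p$ rows and infinitely many columns. Set $\Theta_0=\dots=\Theta_{n-1}=0$ and
\begin{equation}\label{eq:est}
e_k=m_k-\Theta_k\phi_k,\quad
\Theta_{k+n}=\Pi\Big(\Theta_k+\frac{e_k\phi_k^T}{s_k}\Big).
\end{equation}
Here $\Pi$ is the radial projection onto the ball $\|\Theta\|_F\le\rho$, and the fraction is read as zero if $s_k=0$. The following lemma is a standard type of estimate for this algorithm. Its constants do not involve the number of coefficients.

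\begin{lemma}\label{lem:est}
Let $\|\Theta\|_F\le\rho$, and define $\epsilon_k=m_k-\Theta\phi_k$ and $f_k=e_k-\epsilon_k$. Then
\begin{equation}\label{eq:est1}
\|f\|_N^2\le\|\epsilon\|_N^2+4n\rho^2s_{N-1}.
\end{equation}
Moreover, if $s_l>0$, then
\begin{equation}\label{eq:est2}
\sum_{k=l}^{N-1}\frac{|f_k|^2}{s_k}\le\frac{\|\epsilon\|_N^2}{s_l}+4n\rho^2 .
\end{equation}
\end{lemma}
\begin{pf}
Let $D_k=\|\Theta_k-\Theta\|_F^2\in[0,4\rho^2]$. The projection does not increase the distance to $\Theta$, and $(\Theta_k-\Theta)\phi_k=-f_k$. For $s_k>0$, this gives
\[
D_{k+n}\le D_k+\frac{|e_k|^2-2e_k^Tf_k}{s_k}
=D_k+\frac{|\epsilon_k|^2-|f_k|^2}{s_k}.
\]
Summing from $l$ to $N-1$ proves \eqref{eq:est2}. We also obtain
\[
|f_k|^2\le|\epsilon_k|^2+s_k(D_k-D_{k+n}),
\]
which remains true when $s_k=0$. Since $s_k$ is nondecreasing, summation by parts bounds the sum of the last terms by $4\rho^2s_{N-1}$ on each residue class modulo $n$. This proves \eqref{eq:est1}. \hfill$\blacksquare$
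\end{pf}

We now define the controller for latency $d\ge0$. Let
\begin{equation}\label{eq:par}
n=d+1,\quad \kappa=\frac1{2^{12}npg},\quad
\sigma=\frac{\kappa}{16n},\quad \rho=\frac1{16\sqrt n}.
\end{equation}
Run \eqref{eq:est} with $m_k=\tilde y_{k+1}-\tilde y_k$ for $k\ge0$, with the stacked regressor $\phi_k=(m_{k-n},m_{k-n-1},\dots)$, and with $s_k=|\phi_k|^2$. Apply
\begin{equation}\label{eq:ctrl}
v_k=-\sigma\tilde y_{k-d}-\kappa\,\Theta_k\phi_k .
\end{equation}
Both $\Theta_k$ and $\phi_k$ depend only on $\tilde y_0,\dots,\tilde y_{k-d}$, so this controller has latency $d$. It is homogeneous of degree one, and it depends only on $d$, $p$ and $g$.

For the analysis, define
\[
E_k=V(x_k)+\tfrac\sigma2|y_k|^2,\qquad
\nu_k=u_k+\tfrac\sigma2(y_k+y_{k+1}).
\]
Then \eqref{eq:NI} becomes
\begin{equation}\label{eq:E}
E_{k+1}-E_k\le\nu_k^Tw_k .
\end{equation}
The next lemma supplies a predictor for every plant in the class. It is obtained by adding and subtracting a fictitious damper, which is never implemented.

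\begin{lemma}\label{lem:pred}
Consider a plant in $\mathcal N_p(g)$, and let $a>0$. There are matrices $H_j\in\mathbb R^{p\times p}$, $j\ge0$, such that every trajectory satisfies
\begin{equation}\label{eq:rep}
w=w^0+H*(\nu+aw),\qquad \|w^0\|_N^2\le E_0/a,
\end{equation}
for all $N$, where $w^0$ depends only on $x_0$. Moreover,
\begin{equation}\label{eq:H2}
\sum_{j\ge0}\|aH_j\|_F^2\le apg,
\end{equation}
and every signal $r$ satisfies
\begin{equation}\label{eq:Hinf}
\|aH*r\|_N\le\|r\|_N,\qquad \|r-aH*r\|_N\le\|r\|_N .
\end{equation}
\end{lemma}
\begin{pf}
Put $r=\nu+aw$, $L=CB$ and $a'=a+\sigma/2$. Then
\[
r_k=u_k+\sigma Cx_k+a'w_k,\qquad w_k=C(A-I)x_k+Lu_k .
\]
By \eqref{eq:CB}, the matrix $I+a'L$ has an inverse of norm at most one. We can therefore solve for $u_k$ in terms of $x_k$ and $r_k$. This gives an LTI system with state $x$, free input $r$ and output $w$. Let $w^0$ be its free response and $H$ its impulse response. Then $H_0=L(I+a'L)^{-1}$, so $\|H_0\|\le g$.

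Summing \eqref{eq:E} and using $E_N\ge0$ gives
\begin{equation}\label{eq:osp}
a\|w\|_N^2\le E_0+\sum_{k<N}r_k^Tw_k .
\end{equation}
Taking $r=0$ proves the bound in \eqref{eq:rep}.

Now take $x_0=0$, so that $w=H*r$ and $E_0=0$. Then \eqref{eq:osp} implies $\|r-aw\|_N^2+\|aw\|_N^2\le\|r\|_N^2$, which proves \eqref{eq:Hinf}. For an impulse with $r_0=\xi$, it gives
\[
a\sum_{j\ge0}|H_j\xi|^2\le\xi^TH_0\xi\le g|\xi|^2 .
\]
Summing over an orthonormal basis of $\mathbb R^p$ proves \eqref{eq:H2}. \hfill$\blacksquare$
\end{pf}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $d\ge0$ and $g>0$. Consider the interconnection \eqref{eq:loop} of any plant in $\mathcal N_p(g)$ with the controller \eqref{eq:est}, \eqref{eq:par}, \eqref{eq:ctrl}. For every $x_0$, $\delta$, $\eta$ and $N$,
\begin{align}
E_N+\tfrac\kappa4\|w\|_N^2&\le E_0+\kappa b_N^2,\label{eq:main1}\\
\|u+\sigma y\|_N&\le6\kappa b_N,\label{eq:main2}
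\end{align}
where
\[
b_N=\sqrt{E_0/\kappa}+\tfrac2\kappa\|\delta\|_N+8\|\eta\|_{N+1}.
\]
In particular, if $\delta=\eta=0$, then $E_N+\frac\kappa4\|w\|_N^2\le2E_0$.
\end{theorem}
\begin{pf}
Let $\chi=m-w$, so that $\|\chi\|_N\le2\|\eta\|_{N+1}$. Define $q$ by
\[
\nu=-\kappa w+\kappa q .
\]
Thus $q$ measures the deviation from an ideal damper. We will show that $\|q\|_N\le\frac12\|w\|_N+b_N$.

\emph{Step 1: the deviation.} Since $\Theta_k\phi_k=w_k+\chi_k-e_k$, the control law gives
\[
q_k=e_k-\chi_k+\frac{\delta_k}\kappa
+\frac\sigma\kappa\Big(\frac{y_k+y_{k+1}}2-y_{k-d}-\eta_{k-d}\Big).
\]
We have
\[
\frac{y_k+y_{k+1}}2-y_{k-d}=\frac{w_k}2+\sum_{j=1}^dw_{k-j}+y_0\mathbf 1_{\{k<d\}} .
\]
This signal has norm at most $n\|w\|_N+\sqrt n|y_0|$. Also, $(\sigma/\kappa)^2n|y_0|^2\le E_0/(8\kappa)$. Hence
\begin{align}
\|q\|_N\le{}&\|e\|_N+\tfrac1{16}\|w\|_N+\tfrac38\sqrt{E_0/\kappa}\notag\\
&+\tfrac1\kappa\|\delta\|_N+\tfrac{33}{16}\|\eta\|_{N+1}.\label{eq:q}
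\end{align}

\emph{Step 2: the prediction error.} Apply Lemma \ref{lem:pred} with $a=16\kappa$, for which $apg=\rho^2$. Set
\[
\Theta=[\,aH_n\ \ aH_{n+1}\ \ \cdots\,].
\]
By \eqref{eq:H2}, we have $\|\Theta\|_F\le\rho$ and $\sum_{j<n}\|aH_j\|\le\sqrt n\rho=\frac1{16}$. By \eqref{eq:rep}, the residual $\epsilon_k=m_k-\Theta\phi_k$ is
\[
\epsilon_k=\big(w^0+H*\nu+\chi-aH*\chi\big)_k+\sum_{j<n}aH_jm_{k-j}.
\]
Using \eqref{eq:rep}, \eqref{eq:Hinf} and $\nu/a=(q-w)/16$, we obtain
\begin{align}
\|\epsilon\|_N\le{}&\tfrac14\sqrt{E_0/\kappa}+\tfrac1{16}\big(\|w\|_N+\|q\|_N\big)\notag\\
&+\|\chi\|_N+\tfrac1{16}\|m\|_N .\label{eq:eps}
\end{align}
Since $s_{N-1}\le\|m\|_N^2$, inequality \eqref{eq:est1} gives $\|e\|_N\le2\|\epsilon\|_N+\frac18\|m\|_N$. Together with $\|m\|_N\le\|w\|_N+\|\chi\|_N$, this yields
\[
\|e\|_N\le\tfrac12\sqrt{E_0/\kappa}+\tfrac38\|w\|_N+\tfrac18\|q\|_N+\tfrac92\|\eta\|_{N+1}.
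\]
Substituting into \eqref{eq:q} gives
\[
\tfrac78\|q\|_N\le\tfrac7{16}\|w\|_N+\tfrac78\sqrt{E_0/\kappa}
+\tfrac1\kappa\|\delta\|_N+\tfrac{105}{16}\|\eta\|_{N+1}.
\]
Therefore
\begin{equation}\label{eq:half}
\|q\|_N\le\tfrac12\|w\|_N+b_N .
\end{equation}

\emph{Step 3: the energy balance.} By \eqref{eq:E} and \eqref{eq:half},
\begin{align*}
E_N-E_0&\le-\kappa\|w\|_N^2+\kappa\|q\|_N\|w\|_N\\
&\le-\tfrac\kappa2\|w\|_N^2+\kappa b_N\|w\|_N\\
&\le-\tfrac\kappa4\|w\|_N^2+\kappa b_N^2 .
\end{align*}
This is \eqref{eq:main1}. Since $E_0\le\kappa b_N^2$, it follows that $\|w\|_N\le3b_N$, and then $\|q\|_N\le\frac52b_N$. Finally, $u+\sigma y=\kappa(q-w)-\frac\sigma2w$, which gives \eqref{eq:main2}. \hfill$\blacksquare$
\end{pf}

No DC loop gain condition is needed in Theorem \ref{thm:main}, and no assumption is made about aliasing. Aliasing can hide a mode from the sampled input or output, so convergence of the state requires stabilizability and detectability of the sampled plant. These conditions are necessary for any controller to drive every initial state to zero. They are also sufficient for ours.

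\begin{corollary}\label{cor:as}
In Theorem \ref{thm:main}, suppose that the plant is finite-dimensional, $(A,B)$ is stabilizable and $(C,A)$ is detectable. Then there is a constant $c$, depending on the plant and the controller, such that for all $N$,
\[
\|x\|_N\le c\,\big(|x_0|+\|\delta\|_N+\|\eta\|_{N+1}\big).
\]
In particular, $x_k\to0$ whenever $\delta,\eta\in\ell_2$.
\end{corollary}
\begin{pf}
Let $A_\sigma=A-\sigma BC$. We first show that $A_\sigma-I$ is nonsingular. With $\Delta=(A-I)x+Bu$, inequality \eqref{eq:NI} says that the quadratic form
\[
(C^Tu-Px)^T\Delta-\tfrac12\Delta^TP\Delta
\]
in $(x,u)$ is nonnegative. Suppose that $A_\sigma x=x$, and put $u=-\sigma Cx$. Then $\Delta=0$, so the form vanishes at this point, and hence so does its derivative. Thus $C^Tu-Px$ is orthogonal to the range of $[A-I\ \ B]$, which is the whole space by stabilizability. It follows that $0\le x^TPx=-\sigma|Cx|^2$. Hence $Cx=0$ and $Ax=x$, and detectability gives $x=0$.

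Let $C_\sigma=C(A_\sigma-I)$. The pair $(C,A_\sigma)$ is detectable and $1$ is not an eigenvalue of $A_\sigma$. By the eigenvector test, $(C_\sigma,A_\sigma)$ is detectable. Choose $F$ such that $A_\sigma+FC_\sigma$ is Schur stable. With $\mu=u+\sigma y$, we have $w_k=C_\sigma x_k+CB\mu_k$, and so
\[
x_{k+1}=(A_\sigma+FC_\sigma)x_k+(B+FCB)\mu_k-Fw_k .
\]
The result follows from \eqref{eq:main1} and \eqref{eq:main2}. \hfill$\blacksquare$
\end{pf}

If such a plant arises from ZOH sampling, the state on the $k$th hold interval is bounded by a constant times $|x_k|+|u_k|$. The continuous-time state therefore also tends to zero.

We next consider the dependence on the latency. For $\eta=0$, Theorem \ref{thm:main} gives
\begin{align*}
\|w\|_N^2&\le2^{15}\,npg\,V(x_0)&&\text{if }y_0=0,\ \delta=0,\\
\|w\|_N&\le2^{14}\,npg\,\|\delta\|_N&&\text{if }x_0=0 .
\end{align*}
The numerical constants have not been optimized. The dependence on $n=d+1$ and $g$ cannot be improved, even when the plant is known.

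\begin{theorem}\label{thm:lower}
Consider the sampled free mass $M\ddot y=u$ with $M=h^2/(2g)$, which belongs to $\mathcal N_1(g)$. Let $\eta=0$, and consider any controller with latency $d=n-1$.
\begin{enumerate}
\item For $\delta=0$, some $x_0\ne0$ with $y_0=0$ gives $\|w\|_n^2\ge4ng\,V(x_0)$.
\item For $x_0=0$, some $\delta$ with $\|\delta\|_n>0$ gives $\|w\|_n\ge ng\,\|\delta\|_n$.
\end{enumerate}
\end{theorem}
\begin{pf}
In both cases $v_0,\dots,v_d$ are determined by $y_0=0$. Let $\bar w$ be their contribution to $w$.

For (1), take $\dot y(0)=\pm1/h$. Then $V(x_0)=1/(4g)$ and $w_k=\bar w_k\pm1$ for $k<n$. For one of the two signs, $\|w\|_n^2\ge n$.

For (2), take a constant $\delta_k=\pm1$. Then $w_k=\bar w_k\pm g(2k+1)$ for $k<n$. For one of the two signs, $\|w\|_n^2\ge g^2\sum_{k<n}(2k+1)^2\ge g^2n^3$. \hfill$\blacksquare$
\end{pf}

Taking $p$ copies of the mass gives the same lower bounds in $\mathcal N_p(g)$.

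\begin{remark}\label{rem:memory}
The memory and the work per step of \eqref{eq:ctrl} grow linearly with $k$. Suppose instead that $\phi_k$ retains only the lags $n,\dots,T$, with $s_k$ unchanged. The controller is then finite-dimensional. The right-hand side of \eqref{eq:eps} acquires the term $\tau\|m\|_N$, where $\tau=\sum_{j>T}\|aH_j\|$. If $\tau\le\frac1{16}$, the coefficient $\frac12$ in \eqref{eq:half} becomes $\frac9{14}$, and Theorem \ref{thm:main} holds with larger absolute constants. For a finite-dimensional plant, $H$ is square summable with a rational transform, so it decays exponentially and such a $T$ exists. This choice of $T$ depends on the plant.
\end{remark}

\section{LATENCY COMPENSATION FOR GENERAL LINEAR PLANTS}\label{sec:general}
In this section, we show that latency can be added to any design that has a uniform finite gain, whether or not the plants are NI. Consider strictly causal LTI plants that start at rest:
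\begin{equation}\label{eq:conv}
y_k=\sum_{j\ge1}G_ju_{k-j}.
\end{equation}
Here $y_k\in\mathbb R^p$, and $u_k$ has any fixed finite dimension. The matrices $G_j$ are arbitrary, so the plants may be unstable, nonminimum phase or of infinite order.

\begin{definition}
A controller has gain at most $\gamma$ on a family $\mathcal G$ of plants \eqref{eq:conv} if the loop \eqref{eq:loop} satisfies $\|(u,y)\|_N\le\gamma\|(\delta,\eta)\|_N$ for every plant in $\mathcal G$ and all $\delta$, $\eta$ and $N$.
\end{definition}

For $d\ge1$ and any pair of signals $(u,y)$, define
\[
\Phi_k(u,y)=(u_{k-1},\,y_{k-d},\,u_{k-2},\,y_{k-d-1},\,\dots).
\]

\begin{theorem}\label{thm:general}
Suppose that a controller $K$ with latency $0$, possibly nonlinear and time-varying, has gain at most $\gamma\ge1$ on $\mathcal G$. Let $d\ge1$. Run \eqref{eq:est} with $n=d$, $\rho=\sqrt p\,\gamma^d$, $m_k=\tilde y_k$, $\phi_k=\Phi_k(v,\tilde y)$ and $s_k=|\phi_k|^2$. Feed $K$ with $\hat y_k=\Theta_k\phi_k$ in place of $\tilde y_k$. The resulting controller has latency $d$, and its gain on $\mathcal G$ is at most
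\[
\gamma^{d+1}\sqrt{5d(1+\lambda)}\;e^{5\gamma^2\lambda},\qquad \lambda=1+4dp\gamma^{2d}.
\]
\end{theorem}
\begin{pf}
The latency is $d$ by construction. Fix a plant in $\mathcal G$.

\emph{Step 1: the gain bound yields a predictor.} Taking zero disturbances shows that $K$ maps zero measurements to zero commands. Let $(u,y)$ be any trajectory of \eqref{eq:conv}. In the loop with $K$, choose $\delta_i=u_i$ and $\eta_i=-y_i$ for $i<j$, and $\delta_j=\eta_j=0$. Then $K$ receives zeros before time $j$, so the loop reproduces $u_0,\dots,u_{j-1}$ and $y_0,\dots,y_j$. The gain bound with $N=j+1$ gives
\[
|y_j|^2\le(\gamma^2-1)\|(u,y)\|_j^2 .
\]
Hence $\|u\|_k^2+\|y\|_{j+1}^2\le\gamma^2(\|u\|_k^2+\|y\|_j^2)$ for $j\le k$. Applying this for $j=k-d+1,\dots,k$ yields
\begin{equation}\label{eq:riesz}
|y_k|^2\le(\gamma^{2d}-1)\,|\Phi_k(u,y)|^2 .
\end{equation}

Now allow trajectories to start from rest at any integer time. By linearity and time invariance, the vectors $\Phi_k(u,y)$ form a subspace $\mathcal S\subset\ell_2$ that does not depend on $k$. By \eqref{eq:riesz}, the map $\Phi_k(u,y)\mapsto y_k$ is well defined, linear and bounded on $\mathcal S$, and it too does not depend on $k$. Extend it by continuity to $\overline{\mathcal S}$ and by zero on $\mathcal S^\perp$. The resulting operator $\Theta$ has its rows in $\overline{\mathcal S}$ and satisfies $\|\Theta\|^2\le\gamma^{2d}-1$. In particular, $\|\Theta\|_F\le\rho$.

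\emph{Step 2: the predictor has bounded noise gain.} On pairs $z=(z^u,z^y)$ of square summable two-sided signals, define
\[
R_kz=z^y_k-\Theta\Phi_k(z).
\]
Since $z^y_k$ is not an entry of $\Phi_k(z)$, we have $R_kR_k^T=I+\Theta\Theta^T\le\gamma^{2d}I$.

If $j\le k-d$, then $R_jz$ involves only entries of $\Phi_k(z)$. Thus $R_j=Z\Phi_k$ for some bounded operator $Z$. Because $R_j$ annihilates plant trajectories, $Z$ vanishes on $\overline{\mathcal S}$. Hence $R_jR_k^T=-Z\Theta^T=0$.

It follows that $\sum_k|R_kz|^2\le\gamma^{2d}\sum_k|z_k|^2$ when the sum on the left runs over one residue class modulo $d$. In the closed loop, $(v,\tilde y)=(u,y)+(-\delta,\eta)$, so the residual of Lemma \ref{lem:est} is $\epsilon_k=R_k(-\delta,\eta)$. Fix $N$. Summing over the residue classes and using causality gives
\[
\|\epsilon\|_N\le b,\qquad\text{where } b=\sqrt d\,\gamma^d\,\|(\delta,\eta)\|_N .
\]

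\emph{Step 3: closing the loop.} If $b=0$, all signals vanish before time $N$, so assume $b>0$. Since $\hat y=y+\eta-e$, the loop coincides with the original loop for $K$ under measurement noise $\eta-e$. With $f=e-\epsilon$, we therefore have, for $k\le N$,
\begin{equation}\label{eq:uy}
\|(u,y)\|_k\le\gamma(b+\|e\|_k)\le\gamma(2b+\|f\|_k).
\end{equation}
Also, $|\phi_k|\le\|(u,y)\|_k+b\le\gamma(3b+\|f\|_k)$. Writing $F_k=b^2+\|f\|_k^2$, we obtain $s_k\le10\gamma^2F_k$.

Let $l$ be the first index below $N$ with $s_l\ge b^2$, or let $l=N$ if there is none. By \eqref{eq:est1}, $F_l\le(1+\lambda)b^2$. For $l\le k<N$,
\[
F_{k+1}=F_k\Big(1+\frac{|f_k|^2}{F_k}\Big)\le F_k\exp\Big(10\gamma^2\frac{|f_k|^2}{s_k}\Big).
\]
By \eqref{eq:est2}, the sum of $|f_k|^2/s_k$ over these $k$ is at most $\lambda$. Hence $F_N\le(1+\lambda)e^{10\gamma^2\lambda}b^2$. Finally, \eqref{eq:uy} gives $\|(u,y)\|_N\le\gamma\sqrt{5F_N}$, which is the stated bound. \hfill$\blacksquare$
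\end{pf}

\begin{remark}
The predictor in Theorem \ref{thm:general} depends only on $\gamma$, $d$ and the signal dimensions, and uses no plant model. It applies, in particular, to any step advanced NI design on any family of linear plants where that design has a uniform finite gain. The bound is doubly exponential in $d$, and we do not claim that it is sharp. Theorem \ref{thm:main} is not a special case, since it assumes no existing design and its bounds on $w$ are linear in $d$.
\end{remark}

\section{CONCLUSION}\label{sec:conclusion}
For linear plants, digital NI control needs neither the step advance nor the exclusion of free body motion. Given the latency and a bound on the first sample of the step response, one nonlinear controller provides energy and disturbance bounds that are uniform over plants of all orders. Its bounds on the output increments have the optimal dependence on the latency. Linear controllers cannot provide such uniform bounds, and for nonlinear NI plants the step advance remains necessary. More generally, a known latency never prevents uniform finite-gain stabilization of a family of strictly causal LTI plants that can be so stabilized without it. We have not determined the optimal dependence on the number of inputs, or whether a controller with fixed finite memory can cover the whole NI class.

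\end{document}
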